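\documentclass[11pt,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\de}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title[An inversion theorem for the busy cycle]{An inversion theorem for the busy cycle and its application to the identification of queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a single server queue can be recovered from the joint law of a busy period and the following idle period, the number of customers being unobserved. Service and inter-arrival times are assumed positive, and the server must idle with positive probability. Among queues with independent service and inter-arrival times, we characterize all pairs that share this law. In such a pair the service times are bounded below by some $b>0$, and the inter-arrival times are either exponential beyond $b$ or of a generalized compound geometric form. Within this class, a queue with a rational inter-arrival transform is identified unless its input is Poisson and $b>0$, in which case it never is. If dependence is allowed, identification can fail even when both marginals are known. It does hold among laws whose density is entire of exponential type in the service time.
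\end{abstract}

\subjclass[2020]{Primary 60K25; Secondary 60G50, 30D20, 91G05}
\maketitle

\section{Introduction}

The fluctuation theory of the single server queue starts from the law of a pair $(B,A)$, where $B$ is the service time of a customer and $A$ is the time until the next arrival. From it one computes the law of the number $N$ of customers in a busy period, of the length $P$ of that period, and of the idle period $I$ that follows. Kingman \cite{Kingman} did this for independent $A$ and $B$. B\u adil\u a \cite{Badila} allowed arbitrary dependence, by integrating a bivariate harmonic measure over a half-plane. In insurance, $B$ is the premium earned between claims and $A$ is a claim, so that $P$ and $I$ become the time of ruin and the deficit at ruin from zero initial capital.

Our aim is to go in the opposite direction. An observer who can only tell whether the server is working sees independent copies of $(P,I)$, but does not see $N$. What can this observer learn about $(B,A)$? If any dependence is admitted, then very little: a stable queue is imitated by the queue whose generic pair is $(P,P+I)$ and whose busy periods each contain one customer. The question therefore concerns classes of models, and first of all the standard GI/G/1 queue, where $A$ and $B$ are independent.

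Even there the answer can be negative. Take an M/G/1 queue with arrival rate $\lambda$ in which $B\geq b>0$, and fix $0<d\leq b$. Let each recorded customer take over the work of all those who arrive during the next $d$ time units, and leave these unrecorded. The server is busy during this dead time anyway, so its busy and idle periods are unchanged. The new queue still has independent service and inter-arrival times, but its input is not Poisson.

Our main result, Theorem \ref{thm main}, characterizes all such coincidences between GI/G/1 queues. It assumes that $A,B>0$ and $\prob(B<A)>0$, and needs no moments, densities or stability. A coincidence forces the service times to be bounded below by some $b>0$. It also forces one of two kinds of lack of memory on $A$: an exactly exponential tail beyond $b$, or a compound geometric form whose building block has range at most $b$ but need not be a probability law. In both cases, one service law is an explicit function of the other. It follows that a queue is identified among all GI/G/1 queues if its service times can be arbitrarily short, or if $A$ is heavy-tailed, or bounded, or of phase type but not exponential.

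The proof uses the harmonic measure to show that two queues with the same law of $(P,I)$ share the roots of $\mean e^{-sB}\,\mean e^{-tA}=1$ in a region which reaches beyond the domain of convergence. This creates an analytic relation between the two inter-arrival transforms. The Riemann surface of that relation supplies an entire function through which both transforms factor, and growth estimates then leave only the two forms above.

In the queueing literature, Ross \cite{Ross} considered identifiability from the queue length process. Inference from busy and idle periods was developed by Bingham and Pitts \cite{BP} for the M/G/1 queue and by Hall and Park \cite{HP} for the M/G/$\infty$ queue; see the survey \cite{ANT}. These two works take the Poisson input as given, and the example above shows that with one server the data cannot always confirm it. We know of no earlier treatment in which the renewal input is also unknown.

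In the random walk literature, the closest result is due to Kwa\'snicki \cite{Kwasnicki}, who proved the conjecture of Chaumont and Doney \cite{CD} that a walk is determined by one non-trivial space-time Wiener--Hopf factor. In our notation, the law of $(N,I)$ determines that of $A-B$. Knowing $N$ gives access to each convolution power separately, whereas we see only their harmonic sum, and we wish to recover $A$ and $B$ individually. Exponential tilting and analytic continuation play a part in those papers, as they do here.

Section \ref{sec harmonic} translates the problem into one about the harmonic measure. It also proves identifiability within an analytic class of dependent pairs, which contains the two examples of \cite{Badila}. Section \ref{sec main} contains the classification of independent queues. Section \ref{sec examples} shows that both exceptional forms occur, finds all GI/G/1 imitations of the M/D/1 queue, and constructs a dependent imitation of the M/M/1 queue with the same marginals.

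\section{On the harmonic measure of the walk}\label{sec harmonic}

\subsection*{Preliminaries}

By a \emph{queue} we mean the law $H$ of a pair $(B,A)$ such that
\begin{equation}\label{standing}
\prob(B>0,\ A>0)=1,\qquad \prob(B<A)>0.
\end{equation}
Put $h(s,t)=\mean e^{-sB-tA}$. For independent copies $(B_i,A_i)$ of the pair, let
\[b_n=\sum_{i=1}^nB_i,\qquad a_n=\sum_{i=1}^nA_i,\qquad N=\inf\{n\geq1:\ b_n<a_n\},\]
and set $P=b_N$, $I=a_N-b_N$. The \emph{cycle law} is the possibly defective law of $(P,I)$ on $\{N<\infty\}$. Two different queues with the same cycle law are called \emph{twins}. Objects attached to a second queue carry a tilde, and $C$ denotes a constant that may change from line to line.

The harmonic measure of the queue is $U=\sum_{n\geq1}H^{*n}/n$. Up to sign, it is the measure used in \cite{Badila}, with the variable that marks $N$ set equal to one. Since $B>0$, its transform converges absolutely for $\real s>0$, $\real t\geq0$, and
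\begin{equation}\label{LST U}
\int e^{-sx-ty}\,U(\de x,\de y)=-\log[1-h(s,t)],
\end{equation}
with the principal branch of the logarithm. We need the following identity; see \cite{Kingman} and \cite[Proposition 1]{Badila}.

\begin{Proposition}[Spitzer, Wendel, Baxter]\label{prop Spitzer}
For $s>0$ and $t\geq0$,
\[1-\mean[e^{-sb_N-ta_N};\,N<\infty]=\exp\Big\{-\int_{\{x<y\}}e^{-sx-ty}\,U(\de x,\de y)\Big\}.\]
\end{Proposition}

Hence two queues have the same cycle law if and only if $U=\tilde U$ on $\{x<y\}$. More explicitly, if $\chi$ is the law of $(P,P+I)$ on $\{N<\infty\}$, then
\begin{equation}\label{U chi}
U|_{\{x<y\}}=\sum_{n\geq1}\frac{\chi^{*n}}{n}.
\end{equation}

For $d\geq0$, let $\cB_d$ be the space of entire functions $f$ with
\[|f(t)|\leq C\max(1,e^{-d\real t}),\qquad t\in\C.\]
It contains the Laplace--Stieltjes transform (LST) of every finite signed measure on $[0,d]$. Write $\mathcal M(r,f)=\max_{|t|=r}|f(t)|$. We will use the following classical facts.

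\begin{itemize}
\item[(a)] (Phragm\'en--Lindel\"of; see \cite{Boas}.) An entire function of exponential type at most $d$ which is bounded on the imaginary axis is $O(e^{d|\real t|})$. An entire function of exponential type which is bounded on the two sides of a quadrant is bounded inside it.
\item[(b)] (Paley--Wiener.) Let $\mu$ be a finite signed measure on $\R$. If $\int e^{-\xi x}\mu(\de x)$ extends from $\real\xi=0$ to a bounded continuous function on $\real\xi\geq0$, holomorphic in the interior, then $\mu$ is carried by $[0,\infty)$. By reflection, a finite signed measure on $[0,\infty)$ whose LST lies in $\cB_d$ is carried by $[0,d]$.
\item[(c)] (Landau; see \cite[Ch.~II]{Widder}.) If the LST of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, then it is singular at that real point.
\item[(d)] (P\'olya \cite{Polya}.) Let $f,g$ be non-constant entire functions. If $f\circ g$ has finite order, then $g$ is a polynomial or $f$ has order zero. If $g(0)=0$, then $\mathcal M(r,f\circ g)\geq\mathcal M(c_0\mathcal M(r/2,g),f)$ with an absolute constant $c_0>0$.
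\item[(e)] (Wiman; see \cite[Ch.~3]{Boas}.) A non-constant entire function $f$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|u|=r}|f(u)|=\infty$.
\end{itemize}

The first lemma expresses the equality of cycle laws through transforms. For $\sigma\geq0$, let
\[\Omega_\sigma=\{(s,t)\in\C^2:\ \real s>\sigma,\ \real(s+t)>\sigma\}.\]

\begin{Lemma}\label{lem cone}
Put $\Phi=\log(1-\tilde h)-\log(1-h)$. If the two queues have the same cycle law, then $\Phi$ extends holomorphically to $\Omega_0$ and is bounded on $\Omega_\sigma$ for every $\sigma>0$. Conversely, suppose that for some $\sigma>0$ the function $\Phi$ agrees on $\{\real s>\sigma,\ \real t\geq0\}$ with a bounded holomorphic function on $\Omega_\sigma$. Then the cycle laws are equal.
\end{Lemma}

\begin{proof}
By (\ref{LST U}), $\Phi$ is the transform of $\Delta=U-\tilde U$. If the cycle laws agree, then $\Delta$ is carried by $\{0\leq y\leq x\}$. On this set $|e^{-sx-ty}|=|e^{-s(x-y)-(s+t)y}|\leq e^{-\sigma x}$ for $(s,t)\in\Omega_\sigma$. Since $e^{-\sigma x}$ is integrable for $U+\tilde U$, the first claim follows.

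For the converse, fix a real $u>\sigma$. For imaginary $\xi$,
\[\Phi(u+\xi,-\xi)=\int e^{-\xi(x-y)}e^{-ux}\,\Delta(\de x,\de y),\]
and the left-hand side extends boundedly and holomorphically to $\real\xi\geq0$. By (b), $\int 1_J(x-y)e^{-ux}\Delta(\de x,\de y)=0$ for every Borel set $J\subset(-\infty,0)$. As this holds for all $u>\sigma$, the measure $\Delta$ vanishes on $\{x<y\}$.
\end{proof}

The second lemma is the source of the two exceptional forms.

\begin{Lemma}\label{lem composition}
Let $f,g$ be non-constant entire functions with $f\circ g\in\cB_d$. Then $g$ is a polynomial of degree one, or $f$ is a polynomial of some degree $k$ and $g\in\cB_{d/k}$.
\end{Lemma}

\begin{proof}
If $f$ is a polynomial of degree $k$, then $|g|^k\leq C(1+|f\circ g|)$, so $g\in\cB_{d/k}$. Suppose that $f$ is transcendental.

If $g$ were a polynomial of degree at least two, the sum of the roots of $g(t)=u$ would not depend on $u$. Then $g$ would map some half-plane $\real t\geq -C$ onto $\C$. As $f\circ g$ is bounded on that half-plane, $f$ would be constant.

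If $g$ were transcendental, $f$ would have order zero by (d). The function $f$ is bounded on the connected set $g(\{\real t\geq0\})$, so this set would be bounded by (e). Translating $g$ and the argument of $f$, we may assume $g(0)=0$. For every $n$ we have $\mathcal M(\rho,f)\geq\rho^n$ for large $\rho$, so (d) gives $(c_0\mathcal M(r/2,g))^n\leq Ce^{dr}$ for large $r$. Thus $g$ would have exponential type zero, and (a) would make it constant.
\end{proof}

\subsection*{Dependent pairs with an analytic density}

Let $\mathcal A$ be the class of queues of the form
\begin{equation}\label{class A}
H(\de x,\de y)=\sum_{j\geq0}\frac{x^j}{j!}\,\de x\;m_j(\de y),\qquad \|m_j\|\leq K^{j+1},
\end{equation}
where $K<\infty$, the $m_j$ are signed measures on $(0,\infty)$, and $\|\cdot\|$ is the total variation. Nothing is required of the regularity in $y$. For an analogous use of analyticity in one dimension, see \cite[Section 3.3]{CD}.

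\begin{Theorem}\label{thm analytic}
If two queues in $\mathcal A$ have cycle laws that agree on $\{P<\delta\}$ for some $\delta>0$, then they are equal.
\end{Theorem}

\begin{proof}
The convolution of $x^i/i!$ and $x^j/j!$ on the half-line is $x^{i+j+1}/(i+j+1)!$. So $H^{*n}$ has an expansion like (\ref{class A}), whose $j$th coefficient has norm at most $\binom{j}{n-1}K^{j+1}$. Therefore any sum $\sum_{n\geq1}c_nH^{*n}$ with $|c_n|\leq1$ has the form (\ref{class A}), with $2K$ in place of $K$. This applies to $U$ and $\tilde U$.

Let $0<\delta'<\delta$ and let $J\subset(\delta',\infty)$ be a Borel set. By (\ref{U chi}), the measures $U(\de x,J)$ and $\tilde U(\de x,J)$ agree on $(0,\delta')$. Their densities are entire, so they agree everywhere. Letting $\delta'\to0$ gives $U=\tilde U$, and (\ref{LST U}) gives $h=\tilde h$.
\end{proof}

\begin{Remark}
A law on $(0,\infty)$ with rational LST has an exponential polynomial as its density. Hence, under (\ref{standing}), $\mathcal A$ contains the threshold models of \cite[Example 1]{Badila}, which are finite sums of products with such a first factor. The Markov modulated models of \cite[Example 2]{Badila} are mixtures of convolution powers of one such product, so they belong to $\mathcal A$ by the estimate in the proof.
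\end{Remark}

\section{The analysis of independent queues}\label{sec main}

Call a queue \emph{independent} if $H=F\otimes G$, and write
\[\beta(s)=\mean e^{-sB},\qquad\alpha(t)=\mean e^{-tA},\qquad b=\inf\operatorname{supp}F.\]

\begin{Theorem}[\textbf{Classification of twins}]\label{thm main}
Two different independent queues satisfying (\ref{standing}) have the same cycle law if and only if $b>0$ and the following holds. There are entire functions $g,p,\tilde p$ with $p(0)\tilde p(0)\neq0$, and a function $z(s)$ tending to $0$ as $s\to\infty$, such that for $\real t>0$ and for large real $s$,
\begin{equation}\label{normal form}
\alpha(t)=\frac{p(g(t))}{g(t)},\qquad\tilde\alpha(t)=\frac{\tilde p(g(t))}{g(t)},\qquad
\beta(s)=\frac{z(s)}{p(z(s))},\qquad\tilde\beta(s)=\frac{z(s)}{\tilde p(z(s))},
\end{equation}
and one of the following two conditions is met:
\begin{itemize}
\item[(E)] for some $\lambda>0$ we have $g(t)=\lambda+t$, and on $(b,\infty)$ both $G$ and $\tilde G$ are positive multiples of $e^{-\lambda y}\de y$;
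\item[(C)] for some integer $k\geq1$ we have $g\in\cB_{b/k}$, and $p,\tilde p$ are polynomials of degree at most $k+1$.
\end{itemize}
In that case $\alpha$ has a finite and strictly negative abscissa of convergence, and it extends to a meromorphic function on $\C$ with a pole at that point.
\end{Theorem}

\begin{Remark}
The model for (C) is $g=1-\theta\,\mean e^{-tY}$ with $0<\theta<1$ and $0<Y\leq b/k$. Then $\alpha$ is a power series in $\mean e^{-tY}$ whose coefficients are geometric beyond the $k$th. If they are non-negative, $A$ is a sum of a random number of copies of $Y$, and that number has no memory after $k$ steps. Example 3 below shows that more general functions $g$ are needed. In both (E) and (C), the third formula in (\ref{normal form}) determines $z(s)$, and the fourth then determines $\tilde F$.
\end{Remark}

\begin{Corollary}\label{cor unique}
An independent queue has no independent twin in each of the following cases:
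\begin{itemize}
\item[(i)] $b=0$;
\item[(ii)] $\mean e^{rA}=\infty$ for all $r>0$, or $\mean e^{rA}<\infty$ for all $r>0$;
\item[(iii)] $\alpha$ has no meromorphic extension to $\C$;
\item[(iv)] $\alpha$ is rational and $A$ is not exponential.
\end{itemize}
\end{Corollary}

\begin{proof}
Only (iv) needs an argument. The poles of $\alpha$ are the zeroes of $g$, and there is at least one. In case (C) there are infinitely many. Indeed, otherwise Hadamard's theorem would make $g$ a non-constant polynomial times an exponential, which is unbounded on the imaginary axis. So a rational $\alpha$ falls under (E). Then $\alpha(t)-p(0)/(\lambda+t)$ is rational, entire, and tends to $0$ as $t\to+\infty$, so it vanishes.
\end{proof}

In the proof of the theorem we use the divided difference $f[u,z]=(f(u)-f(z))/(u-z)$ of an entire function $f$, which is entire in $(u,z)$. Write $p(u)=p(0)+uq(u)$, and likewise for $\tilde p$. For $u\in\C$ and $|z|\leq1$,
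\begin{equation}\label{divided}
C^{-1}(1+|q(u)|)\leq1+|p[u,z]|\leq C(1+|q(u)|),\qquad |u\,f[u,z]|\leq C(1+|f(u)|).
\end{equation}
Indeed, all these quantities are bounded for $|u|\leq2$, while $1/2\leq|u-z|/|u|\leq3/2$ for $|u|\geq2$. Moreover, when $\beta=z/p(z)$ we have
\begin{equation}\label{factor M}
g-\beta\,p(g)=(g-z)M,\qquad\text{where}\quad M(s,t):=1-\beta(s)\,p[g(t),z(s)].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm main}: sufficiency]
Either of (E) and (C) implies that $q\circ g$ and $\tilde q\circ g$ belong to $\cB_b$. The map $u\mapsto u/p(u)$ is conformal near $0$, and $|\beta(s)|\leq e^{-b\real s}$. So $z(s)$ extends holomorphically to a half-plane $\real s>\sigma$. If $\sigma$ is large, then on this half-plane (\ref{normal form}) persists, $|z|\leq1$, and $|\tilde\beta(s)|\leq Ce^{-b\real s}$. By (\ref{divided}), the holomorphic functions $M$ and $\tilde M=1-\tilde\beta\,\tilde p[g,z]$ satisfy
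\[|M-1|+|\tilde M-1|\leq Ce^{-b\real s}\max(1,e^{-b\real t})\leq Ce^{-b\sigma}\qquad\text{on }\Omega_\sigma.\]
By (\ref{factor M}), $(1-\tilde\beta\tilde\alpha)M=(1-\beta\alpha)\tilde M$ for $\real s>\sigma$, $\real t\geq0$. For large $\sigma$ all four factors are within $1/2$ of $1$, so that $\Phi=\log\tilde M-\log M$ there. Lemma \ref{lem cone} now shows that the cycle laws agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}: necessity]
Let the two queues be twins.

\medskip
\emph{Step 1: the inter-arrival laws are proportional beyond $b$.}
As $s\to\infty$, we have $\beta(s)\to0$ and $-s^{-1}\log\beta(s)\to b$. The tilted law $e^{-sx}F(\de x)/\beta(s)$ is carried by $[b,\infty)$ and converges weakly to the point mass at $b$. For $w\geq0$, the quantity
\[\int_{\{y>\max(x,w)\}}e^{-sx}\,U(\de x,\de y)=\int e^{-sx}\,\prob(A>\max(x,w))\,F(\de x)+O(\beta(s)^2)\]
is the same for both queues. By right-continuity, it equals $\beta(s)[\prob(A>\max(b,w))+o(1)]$. Take $w=0$ and note that $\prob(A>b)>0$ by (\ref{standing}). We obtain
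\begin{equation}\label{kappa}
\tilde\beta(s)/\beta(s)\to\kappa\in(0,\infty),\qquad s\to\infty.
\end{equation}
Hence $\tilde b=b$. Taking $w\geq b$, we find $G=\kappa\tilde G$ on $(b,\infty)$. Define
\[\eps(t)=\kappa\tilde\alpha(t)-\alpha(t),\qquad v(s)=\frac{\kappa}{\tilde\beta(s)}-\frac1{\beta(s)}.\]
Then $\eps$ is the LST of a finite signed measure on $(0,b]$, so $\eps\in\cB_b$.

\medskip
\emph{Step 2: the basic identity.}
The relation $1-\tilde\beta\tilde\alpha=e^\Phi(1-\beta\alpha)$ can be rewritten, wherever $\beta(s)\tilde\beta(s)\neq0$, as
\begin{equation}\label{basic}
v(s)-\eps(t)=Q(s,t)\Big[\frac1{\beta(s)}-\alpha(t)\Big],\qquad Q:=\frac{\kappa\beta}{\tilde\beta}\,e^\Phi-1.
\end{equation}
By Lemma \ref{lem cone}, $Q(s,\cdot)$ is holomorphic for $\real t>-\real s$.

We claim that $\eps$ is not constant. Otherwise $\eps\equiv0$, because $\eps(+\infty)=0$. Then $\kappa=1$ and $G=\tilde G$. Since the queues differ, $v(s)\neq0$ for some arbitrarily large real $s$. For such $s$, the LST of the positive measure $\sum_{n\geq0}\beta(s)^{n+1}G^{*n}$ equals $Q(s,t)/v(s)$, so by (c) it converges for $t>-s$. Thus $\beta(s)\mean e^{rA}<1$ for $r<s$, and $\mean e^{s(A-B)}\leq1$. For large $s$ this contradicts $\prob(B<A)>0$. The claim follows, and in particular $b>0$.

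Consequently $Q(s,\cdot)\not\equiv0$ for every real $s>0$, and (\ref{basic}) continues $\alpha$ meromorphically to $\real t>-s$. So $\alpha$ is meromorphic on $\C$, and (\ref{basic}) holds for $\real t>-\real s$. We conclude that, for $\real s>0$ with $\beta(s)\tilde\beta(s)\neq0$,
\begin{equation}\label{roots}
\alpha(t)=1/\beta(s)\ \text{ and }\ \real(s+t)>0\qquad\Longrightarrow\qquad\eps(t)=v(s).
\end{equation}

Let $-\lambda\in[-\infty,0]$ be the abscissa of convergence of $\alpha$. If it is finite, then it is a pole by (c), and $\lambda>0$ because $|\alpha|\leq1$ on the right half-plane. In either case $\alpha(-r)$ increases from $1$ to $\infty$ on $0\leq r<\lambda$. So for $s>0$ there is a unique $r(s)\in(0,\lambda)$ with
\[\alpha(-r(s))=1/\beta(s),\]
and $r(s)$ increases continuously to $\lambda$. Choose $b'>b$ with $\prob(A>b')>0$. The inequality $\prob(A>b')e^{b'r(s)}\leq1/\beta(s)$ gives $\limsup r(s)/s\leq b/b'<1$. Hence
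\begin{equation}\label{gap}
s-r(s)\to\infty,\qquad s\to\infty.
\end{equation}

\medskip
\emph{Step 3: there is a function $\psi$, holomorphic near $0$, such that}
\begin{equation}\label{psi}
v(s)=\psi(\beta(s))\qquad\text{for large real }s.
\end{equation}
The convergence of the tilted laws gives $\beta(\sigma+\tau)/\beta(\sigma)\to e^{-b\tau}$ as $\sigma\to+\infty$, uniformly on compact subsets of $\real\tau\geq0$. Applying this with $\sigma$ shifted by a constant, we get the same convergence locally uniformly on $\C$. This also holds for $\tilde\beta$. Therefore, on a half-strip
\[\Sigma=\{\real s>\sigma_0,\ |\im s|<8\pi/b\}\]
with $\sigma_0$ large, $\beta$ and $\tilde\beta$ have no zeroes, and the branch of $\ell=-\log\beta$ that is real on the real axis satisfies $|\ell'-b|<b/2$. By (\ref{kappa}), we also have $\beta v=\kappa\beta/\tilde\beta-1\to0$ as $\real s\to\infty$ in $\Sigma$.

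As $\Sigma$ is convex, $|\ell(s)-\ell(s')|\geq\frac b2|s-s'|$ on $\Sigma$. Let $u$ belong to
\[\Sigma'=\{\real u>u_0,\ |\im u|<3\pi\}\]
with $u_0$ large, and let $\sigma$ be the real number with $\ell(\sigma)=\real u$. On the circle $|s-\sigma|=7\pi/b$ we have $|\ell(s)-\ell(\sigma)|>3\pi$. By Rouch\'e's theorem, $\ell$ takes the value $u$ inside this circle. So $\ell$ has a holomorphic inverse $s(u)$ on $\Sigma'$, and $|s(u)-s(\real u)|<7\pi/b$.

For large real $u$, the points $s=s(u)$ and $s'=s(u+2\pi i)$ satisfy $\beta(s)=\beta(s')$. By (\ref{gap}), we may apply (\ref{roots}) to both with the same $t=-r(s)$. This gives $v(s)=v(s')$. By the identity theorem, $v(s(u))$ has period $2\pi i$ on $\Sigma'$. Thus $v(s(u))=\psi(e^{-u})$ with $\psi$ holomorphic in a punctured disc. Finally, $\beta v\to0$ means that $\zeta\psi(\zeta)\to0$ as $\zeta\to0$, so the singularity is removable.

\medskip
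\emph{Step 4: a local relation between $\eps$ and $\alpha$.}
By (\ref{roots})--(\ref{psi}), $\eps(-r(s))\to\psi(0)$ as $s\to\infty$. If $\lambda=\infty$, then $\eps$ is bounded on the negative real axis. Applying (a) in the two left quadrants, we find that $\eps$ is bounded on $\C$, contrary to Step 2. So $\lambda<\infty$ and $-\lambda$ is a pole of $\alpha$. This proves the last assertion of the theorem.

Now let $t_0$ be either a pole of $\alpha$, or a root of $\alpha(t)=1/\beta(s_0)$ with $s_0$ real and large and $\real t_0>-s_0$. Then
\begin{equation}\label{local}
\eps=\psi(1/\alpha)\qquad\text{in a neighbourhood of }t_0.
\end{equation}
Indeed, $1/\alpha$ is an open map. So there are $t_j\to t_0$, $t_j\neq t_0$, with $\alpha(t_j)=1/\beta(s_j)$, where $s_j\to\infty$ in the first case and $s_j\downarrow s_0$ in the second. By (\ref{roots}) and (\ref{psi}), the relation (\ref{local}) holds at $t_j$ for large $j$, and the identity theorem applies.

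\medskip
\emph{Step 5: a common factor of $\alpha$ and $\eps$.}
We pass to the Riemann surface of the curve $(\alpha,\eps)$. This is a known way of producing common right factors under composition; compare Eremenko and Rubel \cite{ER}. An \emph{element} is a pair $\iota(\rho)$ of non-constant functions, meromorphic near $\rho=0$, such that $\rho\mapsto\iota(\rho)$ is injective. It is taken up to conformal changes of $\rho$ that fix $0$. The elements form a Hausdorff complex manifold of dimension one. A chart at $\iota$ is obtained by recentring $\iota$ at small values of $\rho$, and the two values at the centre are meromorphic functions on the manifold. See Weyl \cite[Ch.~I]{Weyl}.

Near any $t_0\in\C$ we can write $(\alpha,\eps)=\iota\circ\rho$, with $\iota$ an element and $\rho$ holomorphic and vanishing at $t_0$. To see this, take a local coordinate $\tau$ in which $\eps=\eps(t_0)+\tau^m$. Let $n$ be the order of the group of those $m$th roots of unity $\omega$ for which $\tau\mapsto\omega\tau$ leaves $\alpha$ invariant. Then $\alpha$ and $\eps$ are meromorphic functions of $\rho=\tau^n$. Together they separate small values of $\rho$, since for the other $m$th roots of unity the zeroes of $\alpha(\omega\tau)-\alpha(\tau)$ are isolated. In any two such factorizations the maps $\rho$ have the same fibres near $t_0$, so the element is unique. Call it $g(t_0)$.

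The map $g$ is holomorphic and non-constant, so $X=g(\C)$ is an open connected set of elements, hence a Riemann surface. We have
\[\alpha=\alpha_0\circ g,\qquad\eps=\eps_0\circ g,\]
with $\alpha_0$ meromorphic and $\eps_0$ holomorphic on $X$. Let $o$ be the element $\zeta\mapsto(1/\zeta,\psi(\zeta))$, and let $z(s)$ be this element recentred at $\zeta=\beta(s)$. By (\ref{local}), $g$ maps every pole of $\alpha$ to $o$. So $o\in X$ is the only pole of $\alpha_0$, and it is simple. Also $z(s)\to o$, and for large real $s$, by (\ref{psi}) and (\ref{local}),
\begin{gather}
\alpha_0(z(s))=1/\beta(s),\qquad\eps_0(z(s))=v(s),\label{zs}\\
\alpha(t)=1/\beta(s)\ \text{ and }\ \real t>-s\qquad\Longrightarrow\qquad g(t)=z(s).\label{one root}
\end{gather}

The surface $X$ is not compact, as $\eps_0$ is not constant. Its universal cover is not the disc, by Liouville's theorem applied to a lift of $g$. By uniformization we may take $X=\C$ or $X=\C\setminus\{0\}$.

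In the second case $g=e^{\gamma}$ with $\gamma$ entire. Since $\eps_0\circ\exp$ is not a polynomial, Lemma \ref{lem composition} gives $\gamma(t)=\gamma_0+\gamma_1t$. The non-constant function $\eps$ then has period $2\pi i/\gamma_1$ and is bounded on the right half-plane, so $\gamma_1$ is real. After inverting the coordinate on $X$ if necessary, $\gamma_1<0$. Then $g$ maps the right half-plane onto a punctured disc about $0$. On this disc $\alpha_0$ and $\eps_0$ are bounded, so both extend holomorphically across the puncture.

In both cases, translate the coordinate so that $o=0$. Now $g$ and $\eps_0$ are entire, and
\[\alpha_0(u)=\frac{p(u)}u=\frac{p(0)}u+q(u),\]
with $p,q$ entire and $p(0)\neq0$. Put $\tilde p(u)=(p(u)+u\eps_0(u))/\kappa$. The definitions of $\eps$ and $v$, together with (\ref{zs}), give all four formulae in (\ref{normal form}).

\medskip
\emph{Step 6: the function $q\circ g$ belongs to $\cB_b$.}
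On $\real t\geq0$ we have $|\alpha_0(g)|\leq1$. So $g$ stays away from $0$ there, and $q\circ g=\alpha-p(0)/g$ is bounded. By (a), it remains to show that $q\circ g$ has exponential type at most $b$.

Let $s$ be real and large, and let $M_s=M(s,\cdot)$ be the entire function from (\ref{factor M}). By (\ref{divided}),
\begin{equation}\label{M right}
|M_s(t)-1|\leq Ce^{-bs},\qquad\real t\geq0.
\end{equation}
Moreover, $M_s$ has no zeroes in $\real t>-s$. At such a zero we would have $g=\beta p(g)$, hence $g\neq0$ and $\alpha=1/\beta$. Then (\ref{one root}) would give $g=z$, so that $M_s=1-\beta p'(z)$, which is close to $1$.

Multiplying (\ref{basic}) by $\beta g$ and using (\ref{factor M}) and (\ref{zs}), we obtain
\begin{equation}\label{QM}
Q(s,t)M_s(t)=-\beta(s)K_s(t),\qquad K_s(t):=g(t)\,\eps_0[g(t),z(s)].
\end{equation}
Fix a real $t_1\geq2$ with $\eps(t_1)\neq\eps_0(0)$, and consider the disc $|t-t_1|\leq s$. On this disc $|Q|\leq C$ by Lemma \ref{lem cone} and (\ref{kappa}), and $|K_s|\leq Ce^{bs}$ by (\ref{divided}). At its centre, $K_s(t_1)\to\eps(t_1)-\eps_0(0)\neq0$. Write $\langle\cdot\rangle$ for the mean over its boundary, and $\log^\pm x=\max(\pm\log x,0)$. Since $\log|K_s|$ is subharmonic,
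\[\langle\log^-|K_s|\rangle\leq\langle\log^+|K_s|\rangle-\log|K_s(t_1)|=O(s).\]
By (\ref{QM}), $\langle\log^-|M_s|\rangle\leq C-\log\beta(s)+\langle\log^-|K_s|\rangle=O(s)$. The function $\log|M_s|$ is harmonic on the disc, and its value at the centre tends to $0$. Hence
\[\big\langle\,\big|\log|M_s|\big|\,\big\rangle=O(s).\]

For $|\tau|\leq1$ let $L_s(\tau)=\log M_s(t_1+s\tau)$, with the branch that is principal for $\real\tau\geq0$. Fix $0<\vartheta<\vartheta'<1$. The Schwarz integral formula gives $|L_s|\leq Cs$ on $|\tau|\leq\vartheta'$, while (\ref{M right}) gives $|L_s|\leq Ce^{-bs}$ for $\real\tau\geq0$. Apply the two-constants theorem in the left half of the disc $|\tau|<\vartheta'$. It yields $\nu>0$, depending only on $\vartheta$ and $\vartheta'$, such that
\[|L_s(\tau)|\leq Cs\,e^{-\nu bs},\qquad|\tau|\leq\vartheta.\]
So for large $s$ we have $|M_s-1|\leq1$ on $|t-t_1|\leq\vartheta s$. By (\ref{divided}), on the same disc
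\[|q(g(t))|\leq C/\beta(s)=e^{bs+o(s)}.\]
Thus $q\circ g$ has exponential type at most $b/\vartheta$, and we let $\vartheta\to1$.

\medskip
\emph{Step 7: the two cases.}
Suppose that $g$ is a polynomial of degree one. It vanishes at $-\lambda$, so after rescaling the coordinate $u$ we have $g(t)=\lambda+t$. Then $q\circ g$ is the LST of $G(\de y)-p(0)e^{-\lambda y}\de y$. By Step 6 and (b), this measure vanishes on $(b,\infty)$. Since $\tilde G=G/\kappa$ there, (E) holds.

Otherwise, apply Lemma \ref{lem composition} to $\eps_0\circ g$, and also to $q\circ g$ if $q$ is not constant. It shows that $\eps_0$ and $q$ are polynomials and that $g\in\cB_{b/k}$, where $k\geq1$ is the larger of their degrees. Then $p$ and $\tilde p$ have degree at most $k+1$, and (C) holds.
\end{proof}

\begin{Remark}
The assumption $A>0$ removes a trivial ambiguity. If $0<\prob(A=0)<1$ in an independent queue, then customers arrive in geometric batches. Merging each batch into one customer preserves both the independence and the cycle law, and Theorem \ref{thm main} applies to the merged queues.
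\end{Remark}

\section{Examples}\label{sec examples}

The first three examples concern independent queues and independent twins.

\medskip
\textbf{Example 1} (Poisson input) Let $\alpha(t)=\lambda/(\lambda+t)$ and $b>0$. As in the proof of Corollary \ref{cor unique}, only (E) can occur, and here $p\equiv\lambda$ and $z=\lambda\beta$. So the queues with this cycle law are exactly those for which $\tilde G$ is a positive multiple of $e^{-\lambda y}\de y$ on $(b,\infty)$ and
\[\tilde\beta(s)=\frac1{\tilde\alpha(\lambda\beta(s)-\lambda)}\qquad\text{for large }s.\]
Whatever $F$ is, they include the dead time queues of the introduction:
\begin{equation}\label{dead time}
\tilde\alpha(t)=\frac{\lambda e^{-dt}}{\lambda+t},\qquad\tilde\beta(s)=\beta(s)\,e^{\lambda d(\beta(s)-1)},\qquad0<d\leq b.
\end{equation}
Together with Corollary \ref{cor unique}, this shows that \emph{an independent queue with rational $\alpha$ has an independent twin if and only if its input is Poisson and $b>0$.}

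For the M/D/1 queue, where $B\equiv b$, the list (\ref{dead time}) is complete. Indeed, a twin has $\tilde\beta(s)=\phi(e^{-bs})$ with $\phi(w)=\lambda w/\tilde p(\lambda w)$. By the uniqueness of LSTs, $\phi$ is a probability generating function. If $\tilde p$ had a zero, then $\phi$ would have a finite radius of convergence $R\geq1$, and Pringsheim's theorem would give $\tilde p(\lambda R)=0$. But $\tilde p(\lambda R)=\lambda R\,\tilde\alpha(\lambda R-\lambda)>0$. So $\tilde p$ has no zeroes, and being of exponential type, it is an exponential. Hence $\tilde\alpha(t)=\lambda e^{-dt}/(\lambda+t)$ with $d\geq0$, and (E) forces $d\leq b$.

\medskip
\textbf{Example 2} (Thinned renewal input) Let $b>0$ and $k\geq1$. Take a renewal process whose steps lie in $(0,b/k]$ and have LST $\varphi$. Delete each point independently with probability $\theta\in(0,1)$, and let the remaining points be the arrivals. Put
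\begin{equation}\label{thinned}
\alpha=\frac{(1-\theta)\varphi}{1-\theta\varphi},\qquad\tilde\alpha=\varphi^k\alpha,\qquad\tilde\beta=\beta\,[\theta+(1-\theta)\beta]^k.
\end{equation}
These two queues are twins for every $F$ with left endpoint $b$. Indeed, (\ref{normal form}) and (C) hold with
\[g=1-\theta\varphi,\quad p(u)=(1-\theta)\frac{1-u}\theta,\quad\tilde p(u)=(1-\theta)\Big(\frac{1-u}\theta\Big)^{k+1},\quad z=\frac{(1-\theta)\beta}{\theta+(1-\theta)\beta}.\]
Here the dead time lasts for $k$ steps of the underlying renewal process.

\medskip
\textbf{Example 3} (Signed steps) The computation in Example 2 does not need $\varphi$ to come from a positive measure, provided that $\alpha$ and $\tilde\alpha$ come from probability laws. Take $b\geq2$, $k=1$, $\theta=3/4$ and $\varphi(t)=(4e^{-t}-e^{-2t})/3$, so that $g(t)=(1-e^{-t}/2)^2$. Expanding (\ref{thinned}), we find
\[\prob(A=n)=\frac{n+1}{3\cdot2^n}\quad(n\geq1),\qquad
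\prob(\tilde A=2)=\frac49,\qquad\prob(\tilde A=n)=\frac{4(n+1)}{9\cdot2^n}\quad(n\geq3).\]
These are probability laws, and with $\tilde\beta=\beta(3+\beta)/4$ they give twins. The transform $\alpha$ has a double pole at its abscissa of convergence. This cannot happen when $g=1-\theta\,\mean e^{-tY}$ with $Y>0$, since the real zero of such a function is simple.

\medskip
\textbf{Example 4} (Invisible dependence) Let $H$ be the M/M/1 queue, with density $\lambda\mu e^{-\mu x-\lambda y}$. Let $\eta$ be the signed measure with density $\delta\sin(2\pi x)\sin(2\pi y)$ on $[1,2]\times[0,1]$, and put
\[\tilde H=H+\eta-\eta*H.\]
The densities of $\eta$ and $\eta*H$ are bounded in modulus by $C\delta e^{-\mu x-\lambda y}$, and both marginals of $\eta$ vanish. So for small $\delta>0$, $\tilde H$ is a queue with the same marginals as $H$. If $\hat\eta$ is the transform of $\eta$, then
\[1-\tilde h=(1-\hat\eta)(1-h).\]
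In particular $\tilde H\neq H$, so its coordinates are dependent. Since $\eta$ is carried by $\{y\leq x\}$, we have $|\hat\eta|\leq\delta$ on $\Omega_0$, and Lemma \ref{lem cone} applies with $\Phi=\log(1-\hat\eta)$. Thus $H$ and $\tilde H$ are twins. The cycle law cannot confirm independence here, even when both marginals are known. As $H\in\mathcal A$, the example also shows that in Theorem \ref{thm analytic} and Corollary \ref{cor unique} both queues must belong to the stated class.

\medskip
\textbf{Concluding remarks} Theorem \ref{thm main} describes pairs of queues. Whether a given queue of the form (E) or (C) actually has a twin is a further question of positivity, namely whether another choice of $\tilde p$ makes $\tilde\alpha$ and $\tilde\beta$ transforms of probability laws. We have not settled this in general, and the answer is not always yes. If $B\equiv b>0$ and $A-b$ is exponential, then $P\equiv b$. An independent queue with this cycle law has $\tilde b=b$ by Step 1, hence $\tilde N\equiv1$, so it is the original queue.

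In risk theory, Corollary \ref{cor unique} gives conditions under which the joint law of the time of ruin and the deficit, from zero capital and at unit premium rate, identifies a Sparre Andersen model among all such models. It suffices, for instance, that the times between claims can be arbitrarily short, or that the claims are heavy-tailed. Our proofs use the joint law of $P$ and $I$ throughout. We do not know whether, for independent queues with $b=0$, the two marginal laws would already be enough.

\end{document}
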